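\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Trig}{\mathrm{Trig}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The Expressive Power of Hyper Temporal Networks\\
\large Compact Representations in Bounded Arity and Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feasible schedules of a multi-head Hyper Temporal Network (HyTN) are closed under time shifts and under pointwise minimum. Over integer time and a horizon $W$, every constraint with these two properties is a conjunction of hyperarcs, but already on three timepoints their number can be exponential in $\log W$.
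We determine when auxiliary timepoints remove this blow-up, for constraints on a fixed number of timepoints defined by hyperarcs with integer weights in $[-W,W]$.
Such a constraint is exactly the projection of a multi-head HyTN with rational weights and encoding length polynomial in $\log W$ if and only if the hyperarcs that it entails are recognized by a Boolean circuit of size polynomial in $\log W$.
In particular, HyTNs express compactly every efficiently computable monotone condition on the whole time units elapsed since a fixed number of events, however nonlinear it is.
The restriction on the arity cannot be dropped: the join that waits for a perfect matching in an $n\times n$ bipartite graph has a polynomial-time entailment test, yet every multi-head HyTN representing it has size $2^{n^{1/3-o(1)}}$, whatever real weights it uses.
\end{abstract}

\section{Introduction}\label{sect:intro}

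A formalism for temporal constraints is judged by how fast its instances can be checked and by how much they can say.
Simple Temporal Networks (STNs)~\cite{DMP} are easy to check, but they only bound differences of two timepoints.
To model the synchronization events of workflows, Comin, Posenato and Rizzi~\cite{CPR} introduced \emph{Hyper Temporal Networks} (HyTNs). Their constraints, the hyperarcs, are disjunctions of difference constraints with a common tail (multi-head) or a common head (multi-tail).
They proved that consistency is NP-complete when both kinds occur, and equivalent to solving Mean Payoff Games (MPGs) when only one does.
MPGs have recently been shown to be solvable in polynomial time (see~\cite{Comin26}), so each kind of hyperarc gives a tractable model.

How much this model can say is far less understood.
In~\cite{CPR} it is offered as a light extension of STNs and illustrated by two connectors, which wait for the first and for the last event of a set.
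If size is ignored, a classical argument describes the expressible constraints by two closure properties (Remark~\ref{rem:closure}). That description is of little use to a modeler, since it may spend a hyperarc on every time unit of the horizon.
Translations of workflows, however, are free to add auxiliary timepoints.
The relevant question is therefore which constraints are projections of \emph{small} HyTNs. In geometric terms, it asks for the extension complexity of tropical polyhedra.

\subsection{Contribution}
We answer this question, up to polynomial factors, for constraints of bounded arity with integer data.
Let $K$ be a constraint on $k$ timepoints defined by any number of multi-head hyperarcs with integer weights in $[-W,W]$, and suppose that a Boolean circuit with $g$ gates recognizes the hyperarcs entailed by $K$.
We show that, for fixed $k$, the set $K$ is exactly the projection of a multi-head HyTN of size
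\[
 O\bigl((g+\log^2 W)\log^{k-1}W\bigr).
\]
Conversely, a representation of short encoding length yields a small circuit (Theorem~\ref{thm:main}).
In bounded arity, then, constant delays and the two connectors of~\cite{CPR} are as succinct as general computation. No linearity, convexity or other regularity of $K$ is needed.
The weights that we construct are dyadic rationals with $O(k\log W)$ bits, so the auxiliary timepoints live on a finer grid than the original ones.

We also study unbounded arity.
Conditions computed by small \emph{monotone} programs still have small representations, which are exact on integer schedules and arbitrarily accurate on real ones (Theorem~\ref{thm:programs}).
Efficient computability alone no longer suffices: we prove an unconditional exponential lower bound for a join based on bipartite matching (Theorem~\ref{thm:lower}).
By time reversal, all results hold for multi-tail networks as well.

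\paragraph{Organization}
Section~\ref{sect:examples} gives examples and Section~\ref{sect:background} recalls the results that we use.
Section~\ref{sect:repr} defines representations and states the characterization.
Section~\ref{sect:delay} develops the gadgets, which Section~\ref{sect:constructions} assembles.
Section~\ref{sect:lower} proves the lower bound.
Earlier work is discussed in Section~\ref{sect:related}, and open questions in Section~\ref{sect:conclusions}.

\section{Motivating Examples}\label{sect:examples}

Two crews start working at times $x_1$ and $x_2$. In its first $c$ whole minutes, crew $j$ produces $\varphi_j(c)$ items, where $\varphi_j$ is nondecreasing. An order of $Q$ items can be shipped at time $z$ if
\begin{equation}\label{eq:crews}
 \varphi_1(\fl{z-x_1})+\varphi_2(\fl{z-x_2})\ge Q .
\end{equation}
Take the simplest case, $\varphi_j(c)=\min\{W,\max\{0,c\}\}$ and $Q=W$.
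A hyperarc implied by~\eqref{eq:crews} must have tail $z$, because either crew may start arbitrarily early.
The $W$ vectors of elapsed times $(c,W-1-c)$, for $0\le c<W$, must all be excluded. A hyperarc with tail $z$ that excludes two of them also excludes their pointwise maximum, which is allowed.
So at least $W$ hyperarcs are needed on the three timepoints.
With auxiliary timepoints, size polynomial in $\log W$ suffices. This remains so for all production curves computable in time polynomial in $\log W$ and constant outside the horizon, for instance curves with learning effects and breaks.

A second example is a delay that depends on a duration.
A product is treated from time $x_1$ to time $z$ and is used at time $x_2$, and a longer treatment gives a longer shelf life. The condition is again monotone in $z-x_1$ and $z-x_2$.
Its mirror image, a mandatory rest that grows with the length of the preceding duty, is handled by multi-tail hyperarcs.

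Finally, suppose that $n$ agents must fill $n$ roles, that agent $i$ becomes ready for role $j$ at time $x_{ij}$, and that a task may start once all roles can be staffed by distinct agents.
This join involves no large numbers and is easy to evaluate. It is the one for which no small representation exists.

\section{Background and Notation}\label{sect:background}

We follow~\cite{CPR}. A \emph{multi-head hyperarc} $A=(t_A,H_A,w_A)$ on a node set $V$ has a tail $t_A$, a nonempty set $H_A\subseteq V\setminus\{t_A\}$ of heads, and a weight $w_A(v)\in\R$ for each head. A schedule $s:V\to\R$ \emph{satisfies} $A$ if
\[
 s(t_A)\ge\min_{v\in H_A}\{s(v)-w_A(v)\}.
\]
Unless otherwise stated, hyperarcs are multi-head, and a \emph{HyTN} is a finite set of them on a finite node set. Its \emph{size} is $\sum_A(|H_A|+1)$. A schedule is \emph{feasible} if it satisfies all hyperarcs, and the HyTN is \emph{consistent} if it has a feasible schedule.
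The map $s\mapsto-s$ exchanges multi-head and multi-tail hyperarcs.

We write $\one$ for the all-ones vector. Order, floor and ceiling act on vectors by coordinates. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.
Boolean circuits have binary AND and OR gates and NOT gates, their outputs are counted as gates, and integers are written in binary. Logarithms are to base $2$.

The first result we use combines the reduction to MPGs of~\cite[Section~6]{CPR} with the polynomial-time algorithm for MPGs due to OpenAI, for which see~\cite[Theorem~1]{Comin26}. Our constructions and our lower bound do not depend on it.

\begin{theorem}[\cite{CPR,Comin26}]\label{thm:poly}
Consistency of a HyTN with rational weights can be decided in polynomial time.
\end{theorem}

The second is the robust sunflower lemma, needed only in Section~\ref{sect:lower}.

\begin{theorem}[\cite{ALWZ,Rao,BCW}]\label{thm:sunflower}
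There is a constant $c_0$ with the following property. Let $t\ge2$ and $0<\delta\le1/2$, and let $\mathcal S$ be a family of at least $(c_0\log(t/\delta))^t$ sets of size $t$. Then there is a set $T$ with $|T|<t$ such that, with probability at least $1-\delta$, a uniformly random subset of the ground set contains $S\setminus T$ for some $S\in\mathcal S$ with $T\subseteq S$.
\end{theorem}

\section{Temporal Constraints and their Representations}\label{sect:repr}

\begin{definition}[Representation]
A HyTN with $k$ distinguished nodes \emph{represents} $K\subseteq\R^k$ if $K$ is the set of restrictions of its feasible schedules to those nodes. The other nodes are \emph{auxiliary}.
\end{definition}

\begin{definition}[$W$-Constraint]
Let $k\ge2$ and $W\ge1$ be integers. A \emph{$W$-hyperarc} is a hyperarc on $\{1,\dots,k\}$ with integer weights in $[-W,W]$.
A \emph{$W$-constraint} of arity $k$ is the set $K\subseteq\R^k$ of schedules satisfying some family of $W$-hyperarcs.
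It \emph{entails} a hyperarc if all its points satisfy that hyperarc.
An \emph{entailment circuit} for $K$ is a Boolean circuit that, given a $W$-hyperarc, decides whether $K$ entails it.
\end{definition}

\begin{remark}\label{rem:closure}
Let $R\subseteq\Z^k$ be closed under pointwise minimum and under adding $\pm\one$, with $|r_i-r_j|<W$ for all $r\in R$. Then $R$ is the set of integer points of a $W$-constraint (compare~\cite{JC}).
Indeed, take all $W$-hyperarcs valid on $R$, and let $x\in\Z^k\setminus R$. If $x_j-x_i\ge W$ for some $i,j$, a standard arc excludes $x$.
Otherwise, there is an $i$ such that no $r\in R$ has $r\ge x$ and $r_i=x_i$, since $x$ is not a minimum of points of $R$.
The hyperarc with tail $i$ and weights $x_j-x_i-1$, for $j\ne i$, is then valid on $R$ and violated by $x$.
\end{remark}

Our main result is the following. It is proved in Section~\ref{sect:constructions}.

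\begin{theorem}\label{thm:main}
Let $K$ be a $W$-constraint of arity $k$, and let $L=\lceil\log(2W+4)\rceil$.
\begin{enumerate}
\item If $K$ has an entailment circuit with $g$ gates, then $K$ is represented by a HyTN of size $O\bigl(k(L+2)^{k-1}(g+k^3L^2)\bigr)$ whose weights are dyadic rationals with $O(kL)$ bits.
\item If $K$ is represented by a HyTN with rational weights and encoding length $m$, then $K$ has an entailment circuit of size polynomial in $m$, $k$ and $L$.
\end{enumerate}
\end{theorem}

The first part rests on the following special constraints, which include~\eqref{eq:crews}.

\begin{definition}[Trigger]
A \emph{rule} with $d\ge1$ inputs and range $W$ is a nondecreasing function $f:\Z^d\to\{0,1\}$ whose value is unchanged when its arguments are clipped to $[-W,W]$. A circuit for $f$ is one that computes it on $\{-W,\dots,W\}^d$. The \emph{trigger} of $f$ is
\[
 \Trig(f)=\bigl\{(z,x)\in\R\times\R^d : f(\fl{z\one-x})=1\bigr\}.
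\]
\end{definition}

\section{Delay Circuits}\label{sect:delay}

A \emph{delay circuit} is a straight-line program on real inputs whose gates are constants, additions of a constant, and binary minima and maxima. Every gate computes a nondecreasing function of the inputs. Note that two variables cannot be added.
To \emph{scale} a delay circuit $S$ by $\l>0$ is to multiply all its constants by $\l$. The scaled circuit maps $\l e$ to $\l S(e)$.

\begin{lemma}\label{lem:network}
If $S$ is a delay circuit with $m$ gates, then $\{(z,x):S(z\one-x)\ge0\}$ is represented by a HyTN of size $O(m)$ whose nonzero weights are constants of $S$.
\end{lemma}
\begin{proof}
Create a node $y_a$ for each gate $a$, and let $x_j$ be the node of input $j$. The node $y$ of a gate is constrained as follows:
\[
\begin{array}{llll}
 \text{constant } c: & y\ge z-c; \qquad& \min\{a,b\}: & y\ge y_a \text{ and } y\ge y_b;\\
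 a+c: & y\ge y_a-c; & \max\{a,b\}: & y\ge\min\{y_a,y_b\}.
\end{array}
\]
These are hyperarcs. By induction they imply $y_a\ge z-a(z\one-x)$ for every gate $a$, and they are satisfied when equality holds throughout. It remains to add the arc $z\ge y_S$ for the output gate.
\end{proof}

The first gadget averages two integers by repeatedly folding their difference. It also lets us choose whether a small perturbation is passed on or discarded.

\begin{lemma}\label{lem:fold}
For $L\ge1$ there is a delay circuit with $O(L)$ gates, two inputs and two outputs that behaves as follows. If $p,q\in\{0,\dots,2^L-1\}$ and $\alpha,\beta\in[0,1/4]$, then on input $(p-\alpha,q-\beta)$ its outputs are
\[
 \mathrm{lo}=\tfrac{p+q}2-\max\{\alpha,\beta\},\qquad \mathrm{hi}=\tfrac{p+q}2-\min\{\alpha,\beta\}.
\]
\end{lemma}
\begin{proof}
Add $1/4$ to the first input and $-1/4$ to the second. For $i=L-1,\dots,0,-1$, round $i$ replaces the current pair $(a,b)$ by
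\[
 \bigl(\max\{a,b\}-2^{i-1},\ \min\{a,b\}+2^{i-1}\bigr).
\]
The outputs are the minimum and the maximum of the last pair.

Suppose first that $\alpha=\beta=0$. The sum of the pair is always $p+q$. Let $D_i$ be the difference $a-b$ before round $i$, so that
\[
 D_{L-1}=p-q+\tfrac12,\qquad D_{i-1}=|D_i|-2^i .
\]
By induction, $D_i\in\Z+\frac12$ and $|D_i|<2^{i+1}$ for all $i\ge-1$. Hence $|D_{-1}|=1/2$, and after the last round both numbers equal $(p+q)/2$.
Each comparison is between numbers at distance at least $1/2$, so the perturbations do not change its outcome. In general, therefore, the last pair consists of $(p+q)/2-\alpha$ and $(p+q)/2-\beta$.
\end{proof}

The intermediate values of this gadget reveal the digits of $p$, together with their negations, as displacements from $p/2$. This allows arbitrary Boolean computation, provided that its result stays added to $p/2$.

\begin{lemma}\label{lem:bool}
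Let $h:\{0,\dots,2^L-1\}\to\{0,1\}$ have a Boolean circuit with $g$ gates. A delay circuit with $O(g+L)$ gates maps each $p\in\{0,\dots,2^L-1\}$ to $(p-h(p))/2$.
\end{lemma}
\begin{proof}
Run the circuit of Lemma~\ref{lem:fold} on $(p,0)$. It computes $p/2$.
Say that a number \emph{encodes} $1$ if it is at least $p/2+1/4$, and encodes $0$ if it is at most $p/2-1/4$.
Let $b_i=1$ if $D_i>0$, and $b_i=0$ otherwise. The pair before round $i$ is $(p/2+D_i/2,\ p/2-D_i/2)$, so it encodes $b_i$ and $1-b_i$.

The number $\rho_i=|D_i|-1/2$ is an integer of $i+1$ bits, and $\rho_{L-1}=p$. For $i\ge0$, the leading bit of $\rho_i$ is $b_{i-1}$, and $\rho_{i-1}$ consists of its other bits, complemented if $b_{i-1}=0$.
Thus bit $i$ of $p$ equals $b_{i-1}$, complemented if an odd number of $b_{L-2},\dots,b_i$ are zero. So $1-h(p)$ has a circuit with $O(g+L)$ gates on the $b_i$.

Push the negations of this circuit to its inputs, which at most doubles its size, and replace AND by $\min$ and OR by $\max$. The result $o$ encodes $1-h(p)$. The required output is
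\[
 \max\bigl\{\tfrac p2-\tfrac12,\ \min\{\tfrac p2,\ o-\tfrac14\}\bigr\}.\qedhere
\]
\end{proof}

\section{The Constructions}\label{sect:constructions}

We start with triggers.

\begin{theorem}\label{thm:trigger}
Let $f$ be a rule with $d$ inputs and range $W$, given by a Boolean circuit with $g$ gates, and let $L=\lceil\log(2W+2)\rceil$. Then $\Trig(f)$ is represented by a HyTN of size $O\bigl((L+2)^d(g+d^3L^2)\bigr)$ whose weights are dyadic rationals with $O(dL)$ bits. It can be built in time polynomial in this bound.
\end{theorem}

We first describe the construction and then verify it in three lemmas.
The inputs are packed into a single number, the \emph{carrier}. By Lemma~\ref{lem:bool}, any efficiently computable bit can be added to the carrier as a small displacement.
The difficulty is to get rid of the carrier afterwards, since subtraction is not available.
We remove it one binary digit at a time, and this is where the monotonicity of $f$ is used.

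Put $N=2^L$ and
\[
 \mu_j=\tfrac14(2N)^{-j}\quad(1\le j\le d),\qquad u=\mu_d,\qquad \gamma=u/4 .
\]
A \emph{test point} is a vector $e=a-\eta\one$ with $a\in\{0,\dots,N-1\}^d$ and $0\le\eta\le\gamma$. We shall analyze our circuits at test points only; monotonicity takes care of all other inputs.
For $0\le\ell\le L$, let $\fl{a_j}_\ell=2^\ell\fl{a_j/2^\ell}$. In particular, $\fl{a_j}_0=a_j$ and $\fl{a_j}_L=0$.

\begin{lemma}\label{lem:carrier}
Fix levels $\ell_1,\dots,\ell_d\in\{0,\dots,L\}$, and let $B=\sum_j\mu_j\fl{a_j}_{\ell_j}$. A delay circuit with $O(d^3L^2)$ gates computes $2B$ and $B$ at every test point $a-\eta\one$. If some $\ell_j$ is $0$, it also computes $B-\eta$.
\end{lemma}
\begin{proof}
Scale by $u$ the circuit of Lemma~\ref{lem:fold} for $\log(N/u)=O(dL)$ bits. It averages any two multiples of $u$ in $[0,N)$, and it tolerates perturbations up to $\gamma$. To \emph{halve} is to average with $0$.

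Halving $e_j$ with output $\mathrm{hi}$ gives $a_j/2$. The circuit of Lemma~\ref{lem:bool} for $h(p)=p\bmod2$, scaled by $1/2$, maps $p/2$ to $\fl{p/2}/2$. Apply it $\ell_j$ times and then halve $jL-\ell_j$ times, to obtain
\[
 A_j=\tfrac12N^{-j}\fl{a_j}_{\ell_j}.
\]
Set $P_{d+1}=0$ and $P_j=(A_j+P_{j+1})/2$. Then $P_1=\sum_j2^{-j}A_j=2B$, and one more halving gives $B$.
All these numbers are multiples of $u$ in $[0,N)$, and we have used $O(d^2L)$ gadgets of $O(dL)$ gates each.

If $\ell_j=0$, then halving $e_j$ a total of $jL+1$ times with output $\mathrm{lo}$ gives $A_j-\eta$. Repeating the last steps with this in place of $A_j$, always with output $\mathrm{lo}$, gives $B-\eta$.
\end{proof}

The function that we shall compute measures how long one has to wait for the rule to hold, up to the limit $\gamma$. Let $\tilde f(c)=f(c-W\one)$, and for $e\in\R^d$ let
\[
 F(e)=-\min\bigl(\{\gamma\}\cup\{t\ge0:\tilde f(\fl{e+t\one})=1\}\bigr).
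\]

\begin{lemma}\label{lem:F}
The function $F$ is nondecreasing, and $F(e)=0$ if and only if $\tilde f(\fl e)=1$. For $c\in\Z^d$ we have $F(c)=-\gamma(1-\tilde f(c))$.
If $\phi:\R\to\R$ is obtained from $F$ by fixing all arguments but one, then for $p\in\Z$ and $0\le\eta\le\gamma$,
\begin{equation}\label{eq:local}
 \phi(p-\eta)=\max\bigl\{\phi(p-1),\ \min\{\phi(p),-\eta\}\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
The minimum defining $F$ exists because the floor is right-continuous. The first three claims then follow from the definition and from $\gamma<1$.
For $0\le t\le\gamma$, we have $\fl{p-1+t}=p-1$ and $\fl{p+t}=p$, while $\fl{p-\eta+t}$ is $p-1$ for $t<\eta$ and $p$ for $t\ge\eta$.
So, after waiting $t$, the rule holds from $p-\eta$ exactly when it holds from $p-1$, or it holds from $p$ and $t\ge\eta$. Taking the least such $t$, limited to $\gamma$, gives~\eqref{eq:local}.
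\end{proof}

\begin{lemma}\label{lem:eliminate}
A delay circuit with $O\bigl((L+2)^d(g+d^3L^2)\bigr)$ gates agrees with $F$ at every test point.
\end{lemma}
\begin{proof}
A \emph{choice} is one of the $L+2$ pairs
\[
 (0,0),\qquad(0,-1),\qquad(\ell,\,2^{\ell-1}-1)\quad\text{for }1\le\ell\le L .
\]
Let $\tau=((\ell_1,\kappa_1),\dots,(\ell_j,\kappa_j))$ be a sequence of $j\le d$ choices. At a test point $e=a-\eta\one$, define
\begin{gather*}
 c_i=\fl{a_i}_{\ell_i}+\kappa_i\quad(i\le j),\qquad B_\tau=\sum_{i\le j}\mu_i\fl{a_i}_{\ell_i},\\
 S_\tau=B_\tau+F(c_1,\dots,c_j,e_{j+1},\dots,e_d).
\end{gather*}
Lemma~\ref{lem:carrier} applies to $B_\tau$, with level $L$ for the coordinates after $j$.
For the empty sequence, $S_\tau=F(e)$. We compute every $S_\tau$, by downward induction on the length of $\tau$.

\emph{Sequences of length $d$.}
The integer $p=B_\tau/u$ has the digits $\fl{a_i}_{\ell_i}$ in base $2N$. Hence $h(p)=1-\tilde f(c_1,\dots,c_d)$ has a Boolean circuit with $O(g+dL)$ gates.
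The circuit of Lemma~\ref{lem:bool} for $d(L+1)$ bits, scaled by $2u$, maps $2B_\tau$ to $B_\tau-u\,h(p)$. By Lemma~\ref{lem:F},
\[
 S_\tau=\max\{B_\tau-\gamma,\ B_\tau-u\,h(p)\}.
\]

\emph{Sequences of length $j-1<d$.}
Write $\tau(\ell,\kappa)$ for $\tau$ followed by the choice $(\ell,\kappa)$. Put
\[
 \phi(t)=F(c_1,\dots,c_{j-1},t,e_{j+1},\dots,e_d),\qquad
 Q_\ell=B_\tau+\mu_j\fl{a_j}_\ell+\phi(e_j).
\]
We have to compute $Q_L=S_\tau$. Adding $B_\tau+\mu_ja_j$ to both sides of~\eqref{eq:local} gives
\[
 Q_0=\max\bigl\{S_{\tau(0,-1)},\ \min\{S_{\tau(0,0)},\ B_{\tau(0,0)}-\eta\}\bigr\},
\]
and $B_{\tau(0,0)}-\eta$ is available by Lemma~\ref{lem:carrier}.
For $1\le\ell\le L$ and $\Delta=\mu_j2^{\ell-1}$, we claim that
\begin{equation}\label{eq:median}
 Q_\ell=\max\bigl\{Q_{\ell-1}-\Delta,\ \min\{Q_{\ell-1},\ S_{\tau(\ell,2^{\ell-1}-1)}\}\bigr\}.
\end{equation}
Let $b$ be bit $\ell-1$ of $a_j$, and let $c=\fl{a_j}_\ell+2^{\ell-1}-1$. After subtracting $B_\tau+\mu_j\fl{a_j}_\ell$, the claim reads
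\[
 \phi(e_j)=\max\bigl\{\phi(e_j)+(b-1)\Delta,\ \min\{\phi(e_j)+b\Delta,\ \phi(c)\}\bigr\}.
\]

\noindent\emph{Case 1:} $b=0$. Then $e_j\le a_j\le c$, so $\phi(e_j)\le\phi(c)$. The inner minimum is $\phi(e_j)$, and the other term is smaller.

\noindent\emph{Case 2:} $b=1$. Then $e_j\ge a_j-1\ge c$, so $\phi(e_j)\ge\phi(c)$. The first term is $\phi(e_j)$, and the inner minimum is no larger.

This proves~\eqref{eq:median}. There are at most $2(L+2)^d$ sequences, and each costs $O(g+d^3L^2)$ new gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trigger}]
Let $S$ be the circuit of Lemma~\ref{lem:eliminate}. Take any $e\in[0,2W]^d$, and let $c=\fl e$.
If $\tilde f(c)=1$, then $S(e)\ge S(c)=F(c)=0$.
If $\tilde f(c)=0$, choose $\eta\in(0,\gamma]$ so that $e\le e'$, where $e'=c+\one-\eta\one$. As $N\ge2W+2$, this is a test point, and $\fl{e'}=c$. Hence $S(e)\le S(e')=F(e')<0$.

Precede $S$ by gates that add $W$ to each input and clip it to $[0,2W]$. The resulting circuit is nonnegative at $e\in\R^d$ if and only if $f(\fl e)=1$. Now apply Lemma~\ref{lem:network}.
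All constants are multiples of $u/4$ of magnitude $O(N)$, and every step of the construction is explicit.
\end{proof}

We can now prove the characterization.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Fix a node $i$. For an integer vector $c=(c_j)_{j\ne i}$, let $A_i(c)$ have tail $i$, heads $\{j:c_j<W\}$ and weights $\min\{W,-c_j-1\}$.
Put $f_i(c)=0$ if there is at least one head and $K$ entails $A_i(c)$, and $f_i(c)=1$ otherwise.
Increasing $c$ removes heads and decreases weights, so $f_i$ is a rule of range $W+1$. It has a circuit with $O(g+kL)$ gates.

Let $x\in\R^k$ and $c_j=\fl{x_i-x_j}$. Then $x$ violates a $W$-hyperarc $A$ with tail $i$ if and only if $w_A(j)\le-c_j-1$ for all $j\in H_A$.
Thus $x$ violates $A_i(c)$, if this has a head, and every $W$-hyperarc with tail $i$ violated by $x$ implies $A_i(c)$.
It follows that $f_i(c)=1$ if and only if $x$ satisfies all the $W$-hyperarcs with tail $i$ entailed by $K$.
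So $K$ is the intersection of the $k$ triggers of $f_1,\dots,f_k$, where $x_i$ plays the role of $z$ in the $i$-th one. Apply Theorem~\ref{thm:trigger} to each, with disjoint auxiliary nodes.

(2) Suppose that $x\in K$ violates a $W$-hyperarc $A$ with tail $i$. The set $K$ is closed under shifts and under taking ceilings, so $x'=\lceil x-x_i\one\rceil$ lies in $K$. It satisfies $x'_j\ge x'_i+w_A(j)+1$ for all $j\in H_A$.
Hence $K$ fails to entail $A$ if and only if its representation is consistent after these standard arcs are added.
By Theorem~\ref{thm:poly} this is decided in polynomial time, and therefore by a circuit of polynomial size.
\end{proof}

The same gadgets can be composed to treat many inputs.
A \emph{monotone program} of word length $L$ is a straight-line program on $\{0,\dots,2^L-1\}$. Each step applies a nondecreasing function, given by a Boolean circuit, to at most two earlier values.
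It \emph{computes} a rule $f$ of range $W$, where $2W<2^L$, if it outputs $f(c)$ on input $c+W\one$ for all $c\in\{-W,\dots,W\}^d$.
For instance, condition~\eqref{eq:crews} for any number of crews has such a program.

\begin{theorem}\label{thm:programs}
Given a monotone program for a rule $f$ and an integer $p\ge0$, one can build, in time polynomial in $p$ and in the encoding length of the program, a HyTN representing a set $P$ such that
\[
 \Trig(f)\subseteq P\subseteq\{(z,x):(z+2^{-p},x)\in\Trig(f)\}.
\]
Moreover, $P$ and $\Trig(f)$ have the same integer points.
\end{theorem}
\begin{proof}
Increase the word length by $p$, extend the steps by clipping their arguments, and precede each input by the step $a\mapsto\fl{a/2^p}$. Let $N$ be the new number of words.

Consider one step $\varphi$, as a function of two arguments, and take $u$ and $\gamma$ for $d=2$. We repeat the proof of Lemma~\ref{lem:eliminate} for $F=-\gamma(N-\varphi)/N$, at integer test points only.
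Now $Q_0=S_{\tau(0,0)}$, the choice $(0,-1)$ is not needed, and~\eqref{eq:median} holds because $F$ is nondecreasing.
It remains to treat sequences of length $2$. Let $h_0,h_1,\dots$ be the bits of $N-\varphi(c_1,c_2)$. As before, Lemma~\ref{lem:bool} gives each $B_\tau-uh_i$. Start with $y=B_\tau$, and for each $i$ replace $y$ by
\[
 \max\bigl\{y-2^i\gamma/N,\ \min\{y,\ B_\tau-uh_i\}\bigr\}.
\]
This subtracts $h_i2^i\gamma/N$, since the total to be subtracted is at most $\gamma<u$. So the last value is $S_\tau$.
Adding $\gamma$ to the final output, we obtain a delay circuit of polynomial size that computes $\nu\varphi$ on integer inputs, where $\nu=\gamma/N$.

Insert identity steps so that the program has $T$ layers, each reading only the previous one. Replace each step of layer $t$ by its delay circuit scaled by $2^{-p}\nu^{t-1}$. Add $W$ to the inputs, clip them to $[0,2W]$, and subtract $2^{-p}\nu^T$ from the output.
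The resulting circuit $S$ satisfies $S(e)=2^{-p}\nu^T(f(\fl e)-1)$ for all $e\in2^{-p}\Z^d$.
Let $P$ be the set given by Lemma~\ref{lem:network}. The two inclusions follow by rounding $z\one-x$ down and up to this grid.
\end{proof}

\begin{corollary}
Fix $d$. Consider systems of triggers on common timepoints, in which each rule either has at most $d$ inputs and is given by a Boolean circuit, or is given by a monotone program. Monotonicity is assumed, not tested. Solvability of such a system, over the reals or equivalently over the integers, reduces in polynomial time to HyTN consistency.
\end{corollary}
\begin{proof}
Replace each trigger by the network of Theorem~\ref{thm:trigger} or Theorem~\ref{thm:programs}, with $2^p$ larger than the number of original timepoints. Every solution extends to a feasible schedule.
Conversely, any feasible schedule can be shifted so that no original timepoint has fractional part in $[1-2^{-p},1)$. Triggers are closed under taking floors, and $\fl{z+2^{-p}}=\fl z$ for each original timepoint $z$. So the floor of the shifted schedule is an integer solution.
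\end{proof}

\section{A Lower Bound for Unbounded Arity}\label{sect:lower}

Graphs in this section are sets of edges of the complete bipartite graph with $n$ vertices on each side. The last example of Section~\ref{sect:examples} is the \emph{matching join}
\[
 J_n=\bigl\{(z,x)\in\R\times\R^{n\times n}:\{ij:x_{ij}\le z\}\text{ contains a perfect matching}\bigr\}.
\]
It is a $1$-constraint, with a hyperarc of weight zero for each set of edges meeting every perfect matching.
It entails no hyperarc whose tail differs from $z$. It entails one with tail $z$ exactly when the heads of nonnegative weight meet every perfect matching. So entailment is decidable in polynomial time.

\begin{theorem}\label{thm:lower}
Every HyTN with real weights that represents $J_n$ has size $2^{\Omega((n/\log^2n)^{1/3})}$.
\end{theorem}

We use the method of approximations, with the distributions of~\cite{CGRSS}. That method normally proceeds gate by gate along an acyclic circuit, whereas a HyTN has cycles, around which values may propagate for arbitrarily long. We therefore approximate all nodes at once by a fixed point, and count errors only there.

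Color the $2n$ vertices independently and uniformly with $0$ and $1$, and let $Y$ be the graph of monochromatic edges. If the number of ones is odd, $Y$ has no perfect matching.
A \emph{$\delta$-sunflower} with \emph{core} $C$ is a nonempty family $\F$ of matchings of equal size, each properly containing $C$, such that
\[
 \Pr[\,C\subseteq Y\text{ and no member of $\F$ is contained in }Y\,]\le\delta .
\]
The next lemma and its proof are from~\cite{CGRSS}; we include them in the form that we need.

\begin{lemma}\label{lem:matchings}
For $\ell\ge1$ and $0<\delta\le1/2$, every family of at least $\bigl(3c_0^2\ell\log^2(2\ell/\delta)\bigr)^\ell$ matchings of size $\ell$ contains a $\delta$-sunflower.
\end{lemma}
\begin{proof}
Label the vertices at random with $1,\dots,\ell$, and keep a matching if, for each label, it has an edge with that label at both ends. This has probability $\ell!/\ell^{2\ell}\ge(3\ell)^{-\ell}$. Fix a labeling that keeps at least $(c_0\log(2\ell/\delta))^{2\ell}$ matchings.
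Kept matchings have distinct vertex sets, to which we apply Theorem~\ref{thm:sunflower}. Let $\F$ consist of the kept matchings that cover the resulting set $T$, and let $C$ consist of the pairs of equally labeled vertices of $T$. Every member of $\F$ properly contains $C$.

Condition on the colors in $T$. Give each label a target color, namely that of a vertex of $T$ with this label, or $0$ if there is none. The vertices outside $T$ that receive their target color form a uniformly random set. With probability at least $1-\delta$, it contains all the vertices outside $T$ of some member of $\F$. All edges of that member outside $C$ are then monochromatic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A normal form.}
Take a representation of size $m$, without isolated auxiliary nodes. For each edge $ij$, add a \emph{leaf} node $r_{ij}$ and the arc $x_{ij}\ge r_{ij}$.
The hyperarcs with a common tail bound that tail from below by a maximum of minima. Break these expressions into binary operations, using new nodes. We obtain $M=O(m+n^2)$ nodes, and each non-leaf $v$ has exactly one constraint
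\[
 s(v)\ge\phi_v(s),
\]
where $\phi_v(s)$ is the minimum or the maximum of $s(v')-w'$ and $s(v'')-w''$, for two nodes $v',v''$ and two constants $w',w''$. For an unconstrained node, take $\phi_v(s)=s(v)$.
For a graph $G$, let $b_{ij}(G)$ be $0$ if $ij\in G$ and $1$ otherwise. Let $\Sigma(G)$ be the above system together with the constraints $s(r_{ij})\ge b_{ij}(G)$.

For each perfect matching $X$, the system $\Sigma(X)$ has a solution $s_X$ with $s_X(z)=0$. If $G$ has no perfect matching, then $\Sigma(G)$ has no solution with $s(z)\le0$.
Choose $\beta\ge0$ with $s_X\ge-\beta\one$ for all $X$, and let $s^*=s_{X_0}+\one$ for some $X_0$. Then $s^*$ solves $\Sigma(\emptyset)$. By compactness, there is an $\varepsilon>0$ such that:
\begin{quote}
$(*)$ if $G$ has no perfect matching, no $s$ with $-\beta\one\le s\le s^*$ and $s(z)\le0$ satisfies the leaf constraints of $\Sigma(G)$ and all the inequalities $s(v)\ge\phi_v(s)-\varepsilon$.
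\end{quote}
Put $\psi_v(s)=\max\{-\beta,\ \phi_v(s)-\varepsilon\}$.

\emph{The fixed point.}
Let $q=\fl{c_1(n/\log^2n)^{1/3}}$ and $\delta=2^{-2q-1}(n^2+1)^{-2q}$. For a small constant $c_1>0$ and large $n$, the bound of Lemma~\ref{lem:matchings} is at most $(n/6)^\ell$ for all $\ell\le2q$. Suppose for contradiction that $M<2^q$.

Introduce an unknown $\theta(v,D)\in[-\beta,s^*(v)]$ for each node $v$ and each matching $D$ with at most $2q$ edges. For any graph $G$, define a schedule by
\[
 \theta_G(v)=\min\{\theta(v,C): C\subseteq G\text{ a matching},\ |C|\le q\}.
\]
Consider the equations $\theta(r_{ij},D)=b_{ij}(D)$ and, for each non-leaf $v$,
\begin{equation}\label{eq:fix}
 \theta(v,D)=\min\Bigl\{\psi_v(\theta_D),\ \min_{\F}\max_{D'\in\F}\theta(v,D')\Bigr\}.
\end{equation}
Here $\F$ ranges over the $\delta$-sunflowers with core $D$ whose members have at most $2q$ edges, and an empty minimum is $+\infty$.
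The right-hand sides are nondecreasing in $\theta$ and stay in the prescribed intervals. By the Knaster--Tarski theorem there is a solution $\theta$, which we fix. Note that $\theta_G(r_{ij})=b_{ij}(G)$ for every $G$.

\emph{A perfect matching.}
For a non-leaf $v$, call $D$ \emph{$v$-minimal} if $\theta(v,C)>\theta(v,D)$ for all $C\subsetneq D$.
The $v$-minimal matchings of size $\ell$ contain no $\delta$-sunflower: by~\eqref{eq:fix}, its member of largest value would not be $v$-minimal. So there are fewer than $(n/6)^\ell$ of them.
A uniformly random perfect matching contains a given one with probability $(n-\ell)!/n!\le(3/n)^\ell$. Since $M\sum_{\ell>q}2^{-\ell}<1$, some perfect matching $X$ contains no $v$-minimal matching with more than $q$ edges, for any $v$.

Given a non-leaf $v$, let $D\subseteq X$ be the union of two matchings attaining $\theta_X(v')$ and $\theta_X(v'')$. Then $\theta(v,D)\le\psi_v(\theta_D)=\psi_v(\theta_X)$.
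An inclusion-minimal $C\subseteq D$ with $\theta(v,C)\le\theta(v,D)$ is $v$-minimal, so $|C|\le q$. Therefore $\theta_X(v)\le\psi_v(\theta_X)$.

This implies $\theta_X\le s_X$. Otherwise, let $v$ attain the maximum $\Delta>0$ of $\theta_X-s_X$. Then $v$ is not a leaf and $\theta_X(v)>-\beta$, so
\[
 s_X(v)+\Delta=\theta_X(v)\le\phi_v(s_X+\Delta\one)-\varepsilon\le s_X(v)+\Delta-\varepsilon,
\]
which is absurd. In particular, $\theta(z,C_0)\le0$ for some matching $C_0$ with $|C_0|\le q$.

\emph{A graph with no perfect matching.}
For each pair $(v,D)$ such that $\theta(v,D)<\psi_v(\theta_D)$, select one sunflower attaining the minimum in~\eqref{eq:fix}. Call $Y$ \emph{good} if, whenever it contains the core of a selected sunflower, it contains a member.
The probability that $Y$ is not good is at most $M(n^2+1)^{2q}\delta<2^{-q-1}$.
The probability that $C_0\subseteq Y$ and the number of ones is odd is $2^{-|C_0|-1}\ge2^{-q-1}$.
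So we can fix a good $Y\supseteq C_0$ with no perfect matching.

We claim that $\theta(v,D)\ge\psi_v(\theta_Y)$ for all non-leaves $v$ and all matchings $D\subseteq Y$ with $|D|\le2q$, by downward induction on $|D|$.
If $\theta(v,D)=\psi_v(\theta_D)$, this holds because $\theta_D\ge\theta_Y$. Otherwise the selected sunflower has a member $D'\subseteq Y$, which is larger than $D$, and $\theta(v,D)\ge\theta(v,D')\ge\psi_v(\theta_Y)$.

Hence $\theta_Y(v)\ge\phi_v(\theta_Y)-\varepsilon$ for every non-leaf $v$. Also $\theta_Y(z)\le\theta(z,C_0)\le0$. This contradicts~$(*)$, so $M\ge2^q$.
\end{proof}

\begin{remark}
With both kinds of hyperarc, $J_n$ has a representation of size $O(n^3)$. The variable and clause gadgets of~\cite[Section~4]{CPR} provide nodes $y_{ij}\in\{z,z+1\}$ such that the edges with $y_{ij}=z+1$ form an arbitrary perfect matching. It suffices to add $z\ge\min\{x_{ij},y_{ij}\}$ for each edge.
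Mixing the two kinds therefore gives an unconditional exponential gain in size, even for a constraint that one kind can express.
\end{remark}

\section{Related Work}\label{sect:related}

Systems equivalent to multi-head HyTNs have been studied as AND/OR precedence constraints~\cite{MSS} and as tropical polyhedra~\cite{AGG}, in both cases together with their link to MPGs.
Jeavons and Cooper~\cite{JC} described max-closed constraints on ordered domains by clauses.
Bodirsky and Mamino~\cite{BM} gave finite bases from which tropically convex semilinear relations can be defined with auxiliary variables. Allamigeon, Gaubert and Skomra~\cite{AGS} obtained related representations as projections of tropical spectrahedra.
These are definability results, and the last two use linear averages as primitives. We know of no earlier result that bounds the size of a representation by hyperarcs in terms of the computational complexity of the constraint.

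For ordinary polytopes, efficient optimization does not imply a small extended formulation, as Rothvoss~\cite{Rothvoss} showed for non-bipartite matching. It does imply a small virtual formulation, in which a difference of two linear programs is allowed~\cite{Virtual}.
Theorem~\ref{thm:main} is a statement of the second type that needs no subtraction, but only in bounded arity.
Theorem~\ref{thm:lower} is of the first type. It concerns bipartite matching, which is easy for linear programs, even for the monotone ones of Oliveira and Pudl\'ak~\cite{OP}.

Our constructions build on three earlier ideas.
Repeated folding produces exponentially many facets in the formulations of Ben-Tal and Nemirovski~\cite{BN} and of Kaibel and Pashkovich~\cite{KP}.
A non-monotone computation is carried by a dominant monotone quantity in the slice functions of Berkowitz~\cite{Berkowitz} and in the $\epsilon$-sensitive computations of Hrube\v{s}~\cite{Hrubes}.
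Closest to Lemma~\ref{lem:eliminate} is the work of Hrube\v{s} and Pudl\'ak~\cite{HP}, who replace monotone real gates of bounded fan-in by binary ones, at a polylogarithmic cost in the number of values. Our recursion on binary digits follows that idea.
Their binary gates are arbitrary monotone functions. Here only minima, maxima and constant delays are available, none of which can amplify a difference, and the resulting set has to be exact over the reals.

The method of approximations is due to Razborov~\cite{Razborov} and was extended to real gates by Pudl\'ak~\cite{Pudlak}. The exponential bound for matching in acyclic monotone circuits is due to Cavalar et al.~\cite{CGRSS}. What Section~\ref{sect:lower} adds is the fixed-point argument that handles cycles with arbitrary real weights.

\section{Conclusions and Future Work}\label{sect:conclusions}

For constraints of fixed arity with integer data, a HyTN with rational weights is, up to polynomial factors, as compact as a Boolean circuit for entailment. Adding efficiently computable triggers of fixed arity to the model therefore yields nothing that auxiliary timepoints do not already provide. For unbounded arity this fails, already for the matching join.

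Three questions remain open.
First, our auxiliary timepoints use a finer time unit than the constraint itself, so the construction does not speed up pseudo-polynomial algorithms. We do not know whether integer weights suffice.
Second, Theorem~\ref{thm:lower} forces a dependence on the arity $k$ that is exponential in a power of $k$, but it does not show that the exponent of $\log W$ must grow with $k$.
Third, it would be useful to make Theorem~\ref{thm:programs} exact over the reals.

\end{document}
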